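# Beyond the LQR: Global Convergence of the Bellman Error Gradient Flow for Nonlinear Diffusions with Function Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Bellman error of Gießler, Malan and Hohmann rates an LQR feedback by the Hamilton-Jacobi-Bellman (HJB) residual of its own value function. We show that minimizing this residual with exact gradients is a globally convergent method for nonlinear control with function approximation. We treat discounted control of smooth input-affine diffusions with nondegenerate noise and quadratic input cost, on an $n$-dimensional torus or a reflecting bounded domain. The state cost need not be convex. The residual is the square of the policy improvement step, and we measure this step in $L^p$ with $\max\{n,2\}<p<\infty$. For every linear parametrization with dense range, the gradient flow converges to the optimal policy from every initial parameter. In any linear policy class that is fine enough for a given error level, every stationary point below that level is a nearly best approximation of the optimal policy. Two-layer networks in the lazy scaling converge as width and time tend to infinity. For $n\ge3$, the result on stationary points fails for $p=n$, for $p=2$, and for the cost itself. There are even parametrizations that trap the policy gradient flow, while the Bellman error flow converges to the optimum from the same initial policy.

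## I. Introduction

The Linear Quadratic Regulator (LQR) is the standard example in which gradient descent over feedback laws provably finds the optimum. Its cost is not convex in the gain, but it is coercive and has a single stationary point [2], [3]. Gießler, Malan and Hohmann [1] proposed a second objective with these two properties. They evaluate a policy, insert its value function into the HJB equation, and minimize the residual over the policy.

For the LQR, either objective leads to the optimal gain. Reinforcement Learning (RL), however, is mainly concerned with nonlinear systems, whose policies are represented by basis functions, kernels or neural networks. This paper asks whether the Bellman error keeps its guarantees in that setting, and whether it then offers something that the cost does not. With nondegenerate noise and a suitable norm, both answers are positive.

#### Literature review

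For Markov decision processes, the policy-parametrized residual was studied in [4], where it performed worse in experiments than direct optimization of the value. Residuals parametrized by the value function are analyzed for finite processes in [5]. The need for a dimension-dependent exponent when HJB residuals are measured was observed in [6], as a stability property of the equation.

Guarantees for stationary points of the cost are available when the policy class is exactly or approximately closed under policy improvement [7]. For controlled diffusions, policy gradient methods without function approximation converge under structural conditions such as a short horizon or a large discount [8], or under regularity assumptions on the policies [9]. For wide actor-critic networks, fixed points of the limiting dynamics are identified as optimal in [10]. Policy iteration for viscous HJB equations is analyzed in [11]. We are not aware of a global convergence theorem for nonlinear diffusions that covers arbitrary dense linear parametrizations without assumptions on the iterates.

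Several of our tools have precedents. The inverse map in Theorem 1 is a nonlinear version of the Riccati parametrization of stabilizing gains [12]. Lemma 2 adapts the interpolation method of [13] and is a maximal regularity estimate of the kind proved in [14]. Near-best approximation through compactness is classical for Galerkin methods [15]. Our descent inequality resembles weak quasi-convexity [16], with a moving center. The network corollary uses lazy training [17], and the counterexample uses the critical scaling of [18].

#### Contributions

Under Assumption 1 below, and with exact gradients, we prove the following.

1. The policy improvement step is a global analytic coordinate on the policy space $L^p$. Hence the Bellman error is coercive, and the optimal policy is its only stationary point (Theorem 1).
2. Fix an error level. In every sufficiently fine linear class, all stationary points below this level attain the best approximation error, up to a factor that tends to one under refinement (Theorem 2).
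3. The gradient flow converges globally for every linear parametrization with dense range. In sufficiently fine finite classes with orthonormal features, the error decays exponentially down to the approximation error, at a rate independent of the class (Theorem 3). Trainable features and wide two-layer networks are also covered (Theorem 4 and Corollary 2).
4. For $n\ge3$, the second statement is false for the cost and for the exponents $p=2$ and $p=n$. The same example separates the Bellman error flow from the policy gradient flow (Theorem 5).

#### Paper Organization

Notation and preliminaries complete this section. Section II defines the Bellman error and constructs the global coordinate. Section III treats stationary points and the gradient flow. Section IV contains the comparison with the policy gradient, and Section V concludes.

#### Notation

The state space $\mathcal X$ is the torus $\mathbb T^n=\mathbb R^n/\mathbb Z^n$ or the closure of a smooth bounded domain in $\mathbb R^n$ with outer normal $\nu$. Boundary conditions are void on the torus. Integrals over $\mathcal X$ use the Lebesgue measure normalized to one, and $\|\cdot\|_p$ is the $L^p$ norm. The Euclidean norm is $|\cdot|$. A prime denotes the Fréchet derivative, and $\operatorname{dist}$ is the distance in $L^p$.

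### A. Preliminaries

*1) Mathematical Preliminaries:* Let $\lambda>0$, let $f$ be a smooth vector field, and let $\Sigma\succ0$ be a smooth matrix field on $\mathcal X$. Set
$$\mathcal L_0v=\lambda v-\operatorname{tr}(\Sigma\nabla^2v)-f^\top\nabla v .$$
For $2<p<\infty$, define
$$\mathcal W=\{v\in W^{2,p/2}:\ \nu^\top\Sigma\nabla v=0\text{ on }\partial\mathcal X\},\qquad \mathcal Y=W^{1,p/2}(\mathcal X;\mathbb R^m).$$
We use three standard facts [19]–[21].

- **(F1)** The operator $\mathcal L_0:\mathcal W\to L^{p/2}$ is an isomorphism.
- **(F2)** The Gagliardo-Nirenberg inequality $\|\nabla v\|_p^2\le C\|v\|_\infty\|v\|_{\mathcal W}$ holds.
- **(F3)** If $p>n$, then $W^{1,p/2}$ embeds compactly into $L^p$, and $\mathcal W\subset W^{1,p}\subset C(\mathcal X)$ continuously.

Moreover, the function $\|\cdot\|_p^2$ has a Lipschitz derivative on $L^p$.

*2) Controlled Diffusions:* We consider
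$$dX_t=\big(f(X_t)+g(X_t)u_t\big)dt+\sigma(X_t)\,dB_t,\qquad \Sigma=\tfrac12\sigma\sigma^\top,$$
with input $u_t\in\mathbb R^m$ and reflection in the direction $-\Sigma\nu$ at the boundary. The cost is
$$\mathbb E\int_0^\infty\exp(-\lambda t)\big(q(X_t)+|u_t|^2\big)dt .$$
An input weight $R\succ0$ is included by replacing $g$ with $gR^{-1/2}$.

*3) Reinforcement Learning:* The greedy policy of a function $v$, the evaluation operator of a policy $\mu$, and the HJB operator are
$$\pi(v)=-\tfrac12g^\top\nabla v,\qquad \mathcal L_\mu v=\mathcal L_0v+2\mu^\top\pi(v),\qquad \mathcal H(v)=\mathcal L_0v+|\pi(v)|^2-q .$$
The cost $V^\mu$ of a smooth policy $u=\mu(x)$ solves the Bellman equation
$$\mathcal L_\mu V^\mu=q+|\mu|^2. \tag{1}$$
The optimal value satisfies $\mathcal H(V^*)=0$, and the optimal policy is $\mu^*=\pi(V^*)$. Policy iteration maps $\mu$ to $\mu^+=\pi(V^\mu)$. Expanding squares gives
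$$\mathcal L_\mu v-q-|\mu|^2=\mathcal H(v)-|\mu-\pi(v)|^2, \tag{2}$$
$$\mathcal H(v)-\mathcal H(\tilde v)=\mathcal L_{\pi(v+\tilde v)/2}(v-\tilde v)=\mathcal L_{\pi(\tilde v)}(v-\tilde v)+|\pi(v-\tilde v)|^2. \tag{3}$$
In particular, $\mathcal H'(v)=\mathcal L_{\pi(v)}$. The *policy gradient flow* is the gradient flow of the mean cost, or equivalently of
$$J(\mu)=\int_{\mathcal X}(V^\mu-V^*).$$

## II. Problem Formulation and Analytic Properties

The following assumption is in force in Sections II and III.

**Assumption 1.** The functions $f,g,\sigma,q$ are smooth on $\mathcal X$, with $\Sigma\succ0$ and $q\ge0$. The discount satisfies $\lambda>0$, and $\max\{n,2\}<p<\infty$.

The matrix $g$ may have any rank. The noise and the discount may be arbitrarily small.

**Definition 1 (Bellman error).** The improvement step and the Bellman error of a policy $\mu$ are
$$D(\mu)=\mu-\mu^+,\qquad e_p(\mu)=\|\mathcal H(V^\mu)\|_{p/2}=\|D(\mu)\|_p^2 .$$

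The two expressions agree because (1) and (2) give
$$\mathcal H(V^\mu)=|D(\mu)|^2. \tag{4}$$
For smooth policies, the definition makes sense for all $p\ge2$.

**Remark 1.** For the deterministic, undiscounted LQR with $\mu=-Kx$, the residual (4) is $-x^\top M_Kx$, where $M_K$ is the Riccati residual of [1]. Its mean over a ball centered at the origin is a positive multiple of the error $e_K=-\operatorname{tr}M_K$ defined there. Thus $e_K$ corresponds to $p=2$. On linear policies all exponents give equivalent norms, so the role of $p$ is invisible in the LQR.

### A. Analytic Properties of the Bellman Error

We first extend policy evaluation to $L^p$.

**Lemma 1.** For every $\mu\in L^p$, the operator $\mathcal L_\mu:\mathcal W\to L^{p/2}$ is an isomorphism whose inverse preserves nonnegativity. The norm of $\mathcal L_\mu^{-1}$ is bounded on bounded subsets of $L^p$.

*Proof.* Suppose that $\mathcal L_\mu v\le0$ and $\bar v=\max v>0$. For $0<\gamma<\bar v$, test with $z=(v-\gamma)_+\ne0$. The gradient of $z$ vanishes almost everywhere outside $E_\gamma=\{\gamma<v<\bar v\}$. With $b=f+g\mu-\operatorname{div}\Sigma$, integration by parts and the embedding $H^1\subset L^{2p/(p-2)}$ give
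$$c\|z\|_{H^1}^2\le\int_{E_\gamma}|b|\,|\nabla z|\,z\le C\|b\|_{L^p(E_\gamma)}\|z\|_{H^1}^2 .$$
The measure of $E_\gamma$ tends to zero as $\gamma\uparrow\bar v$, which is a contradiction. Hence $\mathcal L_\mu v\le0$ implies $v\le0$, and $\mathcal L_\mu$ is injective. By (F3), $\mathcal L_\mu-\mathcal L_0$ is compact. By (F1) and the Fredholm alternative, $\mathcal L_\mu$ is an isomorphism.

If the uniform bound failed, there would be a bounded sequence $\mu_j$ and functions $v_j$ with $\|v_j\|_{\mathcal W}=1$ and $\mathcal L_{\mu_j}v_j\to0$. Along a subsequence, $\mu_j\rightharpoonup\mu$, $v_j\rightharpoonup v$, and $\nabla v_j\to\nabla v$ strongly in $L^p$. Then $\mathcal L_\mu v=0$, so $v=0$. Therefore $\mathcal L_0v_j=\mathcal L_{\mu_j}v_j-2\mu_j^\top\pi(v_j)\to0$, contradicting (F1). ∎

We now define $V^\mu$ by (1) for all $\mu\in L^p$. Since $\mathcal L_\mu$ is affine in $\mu$, the map $\mu\mapsto V^\mu\in\mathcal W$ is real analytic. This map and each of its derivatives are bounded on bounded sets. Consequently, $e_p'$ exists and is Lipschitz on bounded sets.

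The next lemma recovers a value function from its residual.

**Lemma 2.** If $\mathcal H(\tilde v)\le\mathcal H(v)$, then $\tilde v\le v$. For every nonnegative $r\in L^{p/2}$, the equation $\mathcal H(V)=r$ has a unique solution $V\in\mathcal W$, and
$$1+\|\nabla V\|_p\le\exp\big(C\|q+r\|_{p/2}\big), \tag{5}$$
where $C$ is independent of $r$.

*Proof.* Comparison and uniqueness follow from (3) and Lemma 1. Set $F=q+r\ge0$ and consider the differential equation in $\mathcal W$
$$\dot V_t=Z_t:=\mathcal L_{\pi(V_t)}^{-1}F,\qquad V_0=0 .$$
Its local solution satisfies $\mathcal H(V_t)=tF-q$. Differentiating
$$\mathcal L_0Z_t+2\pi(V_t)^\top\pi(Z_t)=F \tag{6}$$
gives $\mathcal L_{\pi(V_t)}\dot Z_t=-2|\pi(Z_t)|^2\le0$. By Lemma 1,
$$0\le Z_t\le Z_0=\mathcal L_0^{-1}F\le C\|F\|_{p/2}.$$
Combining this with (F1), (F2) and (6), we obtain
$$\|\nabla Z_t\|_p^2\le C\|F\|_{p/2}\big(\|F\|_{p/2}+\|\nabla V_t\|_p\|\nabla Z_t\|_p\big).$$
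Hence $\|\nabla Z_t\|_p\le C\|F\|_{p/2}(1+\|\nabla V_t\|_p)$. By Grönwall's inequality, $V_t$ satisfies the bound (5) for $t\le1$. Lemma 1 then bounds the velocity $Z_t$ in $\mathcal W$, so the solution exists up to $t=1$. Take $V=V_1$. ∎

**Theorem 1.** The map $D:L^p\to L^p$ is a real analytic diffeomorphism, with
$$D^{-1}(d)=d+\pi\big(\mathcal H^{-1}(|d|^2)\big). \tag{7}$$
The sublevel sets of $e_p$ are bounded in $L^p$, and $\mu^*$ is the only stationary point of $e_p$. There is a constant $C_0$ such that
$$0\le V^\mu-V^*\le C_0\,e_p(\mu)\qquad\text{for all }\mu\in L^p. \tag{8}$$

*Proof.* If $D(\mu)=d$, then (4) and Lemma 2 force (7). Conversely, let $V=\mathcal H^{-1}(|d|^2)$ and $\mu=d+\pi(V)$. By (2), $V$ solves (1), so $D(\mu)=d$.

The map $\mathcal H$ is injective and analytic with invertible derivative, so (7) is analytic. By (5), it maps bounded sets to bounded sets. In the coordinate $d$, the Bellman error is $\|d\|_p^2$, whose only stationary point is $0=D(\mu^*)$.

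The lower bound in (8) follows by comparison. By (3) and (4), $\mathcal L_{\mu^*}(V^\mu-V^*)\le|D(\mu)|^2$. Lemma 1 and (F3) give the upper bound. ∎

## III. Gradient Flow of the Bellman Error

Theorem 1 alone does not cover function approximation, because restricting a function to a subspace can create stationary points. Nor does it give convergence in infinite dimensions, where the sublevel sets are not compact. Both difficulties are resolved by a descent direction that points from the current policy into a fixed compact set.

Fix a level $L>0$. From now on, $C$ and $c$ denote positive constants that depend only on the problem data, on $p$ and on $L$. They never depend on the policy class or its parametrization. We abbreviate $D=D(\mu)$ and $N=\|D\|_p$, and we define the extrapolated policy
$$\hat\mu=2\mu^{++}-\mu^+ ,$$
where $\mu^{++}=(\mu^+)^+$ is the result of two policy iteration steps.

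**Proposition 1.** For every $\mu\in L^p$,
$$D'(\mu)(\mu-\hat\mu)=D(\mu). \tag{9}$$
If $e_p(\mu)\le L$, then
$$\|\mu^+-\mu^*\|_{\mathcal Y}+\|\hat\mu-\mu^*\|_{\mathcal Y}\le CN^2, \tag{10}$$
and for every $\phi\in L^p$,
$$e_p'(\mu)(\mu-\phi)\ge2N\Big(N-(1+CN)\|\phi-\hat\mu\|_p\Big). \tag{11}$$

*Proof.* Differentiating (1) in a direction $h$ shows that the derivative of $V^\mu$ is $2\mathcal L_\mu^{-1}(D^\top h)$. Hence
$$D'(\mu)h=h-2\pi\big(\mathcal L_\mu^{-1}(D^\top h)\big). \tag{12}$$
Let $Z=V^\mu-V^{\mu^+}$. Applying (2) to the policy $\mu^+$ and the function $V^\mu$ gives $\mathcal L_{\mu^+}Z=|D|^2$. Since $\pi(Z)=\mu^+-\mu^{++}$, the direction $h=\mu-\hat\mu$ equals $D+2\pi(Z)$. Therefore
$$\mathcal L_\mu Z=\mathcal L_{\mu^+}Z+2D^\top\pi(Z)=D^\top h. \tag{13}$$
Substituting into (12) yields $D'(\mu)h=h-2\pi(Z)=D$, which is (9).

On the sublevel set, $\mu$ and $\mu^+$ are bounded in $L^p$ by Theorem 1. By (3) and (4),
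$$\mathcal L_{(\mu^++\mu^*)/2}(V^\mu-V^*)=|D|^2 .$$
Lemma 1 thus bounds both $\|V^\mu-V^*\|_{\mathcal W}$ and $\|Z\|_{\mathcal W}$ by $CN^2$. The map $\pi:\mathcal W\to\mathcal Y$ is bounded and $\hat\mu=\mu^+-2\pi(Z)$, so (10) follows.

Finally, (12) gives $\|D'(\mu)\|\le1+CN$, and hence $\|e_p'(\mu)\|\le2N(1+CN)$. By (9), $e_p'(\mu)(\mu-\hat\mu)=2N^2$. Writing $\mu-\phi=(\mu-\hat\mu)+(\hat\mu-\phi)$ proves (11). ∎

**Remark 2.** The policy $\hat\mu$ is needed only in the analysis. To compute the gradient at $\mu\ne\mu^*$, set $\rho=N^{2-p}|D|^{p-2}$ and solve the adjoint equation $\int Y\mathcal L_\mu z=\int\rho\,(gD)^\top\nabla z$ for all $z\in\mathcal W$. Then (12) gives
$$e_p'(\mu)h=2\int(\rho+Y)D^\top h .$$
The Bellman equation and its adjoint take the place of the two Lyapunov equations in [1].

**Remark 3.** The derivation of (9) is algebraic and also applies to the LQR. If $K^+$ and $K^{++}$ are the next two Kleinman iterates [22], the derivative of $e_K$ in the direction $K+K^+-2K^{++}$ is $2e_K$. This proves the uniqueness of the stationary point in [1, Theorem 1]. It avoids a step of the proof given there, which infers $v=0$ from $v^\top Sv=0$ for a symmetric matrix $S$ that is not known to be definite.

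### A. Stationary Points under Function Approximation

**Definition 2.** The resolution and the approximation error of a linear subspace $\mathcal F\subset L^p$ are
$$\eta=\sup_{\|v\|_{\mathcal Y}\le1}\operatorname{dist}(v,\mathcal F),\qquad \delta=\operatorname{dist}(\mu^*,\mathcal F)\le\eta\|\mu^*\|_{\mathcal Y}.$$

By (F3), $\eta\to0$ along every increasing sequence of subspaces with dense union. For piecewise constant policies on a uniform grid of width $h$ on the torus, the Sobolev-Poincaré inequality gives $\eta=O(h^{1-n/p})$. Adding features never increases $\eta$.

**Theorem 2.** For every $L>0$ there are $\eta_L,C>0$ with the following property. Let $\mathcal F$ be any subspace with $\eta\le\eta_L$. Then every stationary point $\mu$ of $e_p|_{\mathcal F}$ with $e_p(\mu)\le L$ satisfies
$$\|\mu-\mu^*\|_p\le(1+C\eta)\,\delta,\qquad \|V^\mu-V^*\|_\infty\le4C_0\,\delta^2. \tag{14}$$
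In particular, if $\mu^*\in\mathcal F$, then $\mu^*$ is the only such point.

*Proof.* By (10), $\operatorname{dist}(\hat\mu,\mathcal F)\le\delta+C\eta N^2$. Since $\delta\le C\eta$ and $N^2\le L$, there is a constant $C_1$ such that
$$(1+CN)\operatorname{dist}(\hat\mu,\mathcal F)\le\delta+C_1\eta N .$$
For any $\phi\in\mathcal F$ with $\|\phi-\hat\mu\|_p\le\operatorname{dist}(\hat\mu,\mathcal F)+\varepsilon$, inequality (11) becomes
$$e_p'(\mu)(\mu-\phi)\ge2N\big((1-C_1\eta)N-\delta-C\varepsilon\big). \tag{15}$$
This holds on the whole sublevel set. Set $\eta_L=1/(2C_1)$.

At a stationary point the left side vanishes, because $\mu-\phi\in\mathcal F$. Letting $\varepsilon\to0$ gives
$$N\le N_{\mathcal F}:=\frac{\delta}{1-C_1\eta}\le2\delta .$$
By (10), $\|\mu-\mu^*\|_p\le N+CN^2$. Together with $\delta\le C\eta$, this gives the first bound in (14). The second follows from (8). ∎

### B. Global Convergence

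A *linear parametrization* is a bounded linear map $T:\Theta\to L^p$ on a Hilbert space $\Theta$. Finite sets of features are one example. The embedding of the reproducing kernel Hilbert space of a universal kernel is another, and it has dense range. We study
$$\dot\theta=-\nabla_\theta\,e_p(T\theta),\qquad \mu_t=T\theta(t). \tag{16}$$

**Theorem 3.** The flow (16) has a unique solution for all $t\ge0$.

(i) If $T$ has dense range, then $\mu_t\to\mu^*$ in $L^p$ and $V^{\mu_t}\to V^*$ uniformly, for every $\theta(0)$.

(ii) More generally, let $e_p(\mu_0)\le L$, and let $\mathcal F=T\Theta$ satisfy $\eta\le\eta_L$. Then the bounds (14) hold for the upper limits as $t\to\infty$.

(iii) In the setting of (ii), suppose that $\|T\theta\|_p\ge\|\theta\|$ for all $\theta$, as is the case for finitely many $L^2$-orthonormal features. Then
$$e_p(\mu_t)\le\max\big\{e_p(\mu_0)\exp(-ct),\ 16\,\delta^2\big\},$$
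with $c>0$ independent of $T$.

*Proof.* Choose $L\ge e_p(\mu_0)$ and write $G=\nabla_\theta e_p(T\theta)$. The vector field is locally Lipschitz, and $\frac{d}{dt}e_p(\mu_t)=-\|G\|^2$. Hence
$$\int_0^t\|G\|\,d\tau\le\sqrt{Lt}. \tag{17}$$
The trajectory has finite length on bounded time intervals, so it extends to all $t\ge0$.

We prove (ii), of which (i) is the case $\eta=\delta=0$. The function $N(t)$ is nonincreasing. By the end of the proof of Theorem 2, it suffices to show that its limit is at most $N_{\mathcal F}$. Suppose otherwise. For some $\varepsilon>0$, the right side of (15) is then at least some $\gamma>0$ for all $t$.

By (10) and (F3), the policies $\hat\mu_t$ lie in a compact subset of $L^p$. There is therefore a finite set of parameters that contains, for each $t$, some $b$ with
$$\|Tb-\hat\mu_t\|_p\le\operatorname{dist}(\hat\mu_t,\mathcal F)+\varepsilon .$$
Let $\Lambda$ bound the norms of these parameters. Inequality (15) gives $\langle G,\theta-b\rangle\ge\gamma$, and so
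$$\frac{d}{dt}\,\frac12\|\theta\|^2=-\langle G,\theta\rangle\le-\gamma+\Lambda\|G\|. \tag{18}$$
Integrating and using (17), we obtain $0\le\frac12\|\theta(0)\|^2-\gamma t+\Lambda\sqrt{Lt}$. This is false for large $t$.

For (iii), the subspace $\mathcal F$ is closed, so $\hat\mu$ has a best approximation $\phi=Tb$. While $N>4\delta$, (15) gives $\langle G,\theta-b\rangle\ge N^2/2$. By (10),
$$\|\theta-b\|\le\|\mu-\hat\mu\|_p+\operatorname{dist}(\hat\mu,\mathcal F)\le CN .$$
Hence $\|G\|^2\ge c\,e_p(\mu)$ as long as $e_p(\mu)>16\delta^2$. Since $e_p(\mu_t)$ is nonincreasing, the claim follows. ∎

**Remark 4.** Parts (i) and (ii) also hold for gradient descent with a constant step $\alpha$ that is small in terms of $L$ and $\|T\|$. Indeed, $e_p'$ is bounded and Lipschitz on a ball containing a neighborhood of the sublevel set, so each step lowers $e_p$ by at least $\frac\alpha2\|G\|^2$. The summed form of (18) acquires the term $\frac{\alpha^2}2\sum\|G\|^2\le\alpha L$, which leaves the contradiction intact.

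The Bellman error can also serve as a regularizer that does not move the optimum.

**Corollary 1.** For every $\beta>0$, Theorem 3(i) holds for the gradient flow of $J+\beta e_p$.

*Proof.* By (8), the objective lies between $\beta e_p$ and $(C_0+\beta)e_p$. The flow therefore stays in a sublevel set of $e_p$, on which $J'$ is bounded. By (13), $J'(\mu)(\mu-\hat\mu)=2\int Z$, and $Z=\mathcal L_{\mu^+}^{-1}|D|^2\ge0$. The derivative of the objective in the direction $\mu-\phi$ is thus at least $2\beta N^2-C\|\phi-\hat\mu\|_p$, where $C$ now also depends on $\beta$. If the objective had a positive limit, $N$ would be bounded away from zero, and (18) would give the same contradiction. ∎

### C. Trainable Features

Now let $\mu=T_wa$, with output weights $a\in\Theta$ and hidden weights $w$ in a Euclidean space. Here $w\mapsto T_w$ is a $C^2$ family of linear parametrizations. Define the resolution with coefficient budget $\Lambda$ by
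$$\eta_\Lambda(T)=\sup_{\|v\|_{\mathcal Y}\le1}\ \min_{\|b\|\le\Lambda}\|Tb-v\|_p .$$

**Theorem 4.** Let $e_p(\mu_0)\le L$. The gradient flow of $e_p$ in $(a,w)$ exists for all $t\ge0$. For every $\Lambda>0$, it satisfies
$$e_p(\mu_t)\le C\sup_{|w-w(0)|\le\sqrt{Lt}}\eta_\Lambda(T_w)^2+\frac{\|a(0)\|^2+L+C\Lambda^2\log(1+t)}{1+t}. \tag{19}$$

*Proof.* Let $G$ be the full gradient. Existence and (17) follow as before, so $|w(\tau)-w(0)|\le\sqrt{Lt}$ for $\tau\le t$. Let $\bar\eta^2$ be the supremum in (19).

By (10), $\hat\mu_\tau$ is bounded in $\mathcal Y$. For each $\tau\le t$ there is thus some $b$ with $\|b\|\le C\Lambda$ and $\|T_{w(\tau)}b-\hat\mu_\tau\|_p\le C\bar\eta$. By (11), there is a constant $C_2$ such that
$$\langle\nabla_ae_p,\,a-b\rangle\ge2N(N-C_2\bar\eta).$$
If $N(t)\le2C_2\bar\eta$, then (19) holds. Otherwise, the right side is at least $e_p(\mu_\tau)$ throughout $[0,t]$, and
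$$\frac{d}{d\tau}\Big(\frac12\|a\|^2+(1+\tau)e_p(\mu_\tau)\Big)\le C\Lambda\|G\|-(1+\tau)\|G\|^2\le\frac{C^2\Lambda^2}{4(1+\tau)} .$$
Integration gives (19). ∎

Let $\varphi(x,w)$ be smooth and bounded, with bounded $\nabla_w\varphi$. Suppose that the functions $\varphi(\cdot,w)$ span a dense subspace of $L^p(\mathcal X;\mathbb R)$. On a bounded domain, the hyperbolic tangent of an affine function of $x$ is an example [23].

**Corollary 2.** Consider the network
$$\mu^M=M^{-1/2}\sum_{j=1}^Ma_j\,\varphi(\cdot,w_j),\qquad a_j\in\mathbb R^m .$$
Let $a_j(0)=0$, and let $w_1(0),w_2(0),\dots$ be independent samples from a distribution with full support. Train both layers by the gradient flow of $e_p$. Then, almost surely, $\mu^M_t\to\mu^*$ in $L^p$ and $V^{\mu_t^M}\to V^*$ uniformly as $\min\{M,t\}\to\infty$.

*Proof.* The initial policy is zero, so $L$ can be chosen independently of $M$. By continuity and full support, the functions $\mathbb E[\beta(w)\varphi(\cdot,w)]$ with bounded $\beta$ are dense in $L^p$. Given $\varepsilon>0$, finitely many of them form an $\varepsilon$-net in $L^p$ for the unit ball of $\mathcal Y$. Let $\Lambda$ bound the corresponding functions $\beta$.

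Choose $b_j=M^{-1/2}\beta(w_j(0))$, so that $\|b\|\le\Lambda$. The strong law of large numbers in $L^p$ gives $\limsup_M\eta_\Lambda(T_{w(0)})\le\varepsilon$ almost surely. Moreover,
$$\|T_w-T_{w(0)}\|\le M^{-1/2}\,\|\nabla_w\varphi\|_\infty\,|w-w(0)| .$$
Fix $t_0$ such that the fraction in (19) is at most $\varepsilon^2$. Then $e_p(\mu^M_{t_0})\le C\varepsilon^2$ for all large $M$, and this bound persists for $t\ge t_0$. Let $\varepsilon$ tend to zero along a sequence and apply (8) and (10). ∎

## IV. Comparison with the Policy Gradient Flow

By Theorem 2, once a class is fine enough, no added feature can create a bad local minimum below the level $L$. We now show that the cost does not have this property, and that $p>n$ cannot be weakened to $p\ge n$.

Let $n\ge3$ and $m=n+2$, and consider
$$\mathcal X=\mathbb T^n,\quad f=0,\quad g=[\,I_n\ \ 0\,],\quad\Sigma=I_n,\quad\lambda=1,\quad q=0. \tag{20}$$
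The last two inputs are penalized but do not act on the state. Here $V^*=0$ and $\mu^*=0$, so every linear class contains the optimal policy.

**Theorem 5.** For problem (20), there are $L,c>0$ and a constant policy $\mu_0$ with the following properties. Let $\mathcal F_0$ be any finite-dimensional space of smooth policies that contains $\mu_0$.

(i) For each of the objectives $J$, $e_2$ and $e_n$, there is a smooth feature $s$ such that the objective has a local minimizer $\mu$ on $\mathcal F_0+\mathbb Rs$ with value at most $L$ and $\|V^\mu-V^*\|_\infty\ge c$.

(ii) There are a smooth feature $s$ and a linear parametrization of $\mathcal F_0+\mathbb Rs$ for which the policy gradient flow from $\mu_0$ satisfies $J(\mu_t)\ge c$ for all $t\ge0$.

*Proof. Step 1: a profile whose cost is not monotone in its amplitude.* Let $I_1,I_2,I_3$ be consecutive intervals of length $\tau$, with $I_3=(1-\tau,1)$. Let $\psi$ be smooth and nondecreasing, equal to $-1$ to the left of $I_2$ and to $0$ to its right. Let $\beta$ be smooth and supported in $I_1\cup I_3$, with
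$$\int_{I_1}\beta^2r^{n-1}dr=1,\qquad\int_{I_3}\beta^2r^{n-1}dr=0.01 .$$
For $A>0$ and $y\in\mathbb R^n$, set $S(y)=\big(\nabla_y\psi(|y|),\ \sqrt A\,\beta(|y|),\ 0\big)$.

For $a\in[0,8]$, let $U_a\ge0$ be the radial solution of $-\Delta U-a(gS)^\top\nabla U=a^2|S|^2$ that vanishes at infinity. It is determined by
$$-\partial_rU_a(r)=a^2r^{1-n}\int_0^r\exp\big(a\psi(t)-a\psi(r)\big)\,|S(t)|^2\,t^{n-1}dt. \tag{21}$$
For $|y|\ge1$ we have $U_a=\kappa(a)\Gamma$ for some number $\kappa(a)$, where $\Gamma$ is the fundamental solution of $-\Delta$. For $p\in\{2,n\}$, define
$$b_p(a)=\big\|aS+\tfrac12g^\top\nabla U_a\big\|_{L^p(\mathbb R^n)} .$$

Divide (21) by $A$ and let $A\to\infty$. The limit vanishes for $r<1-3\tau$ and is bounded on $[1-3\tau,1]$, uniformly for small $\tau$. For $r\ge1$ it equals $\chi(a)r^{1-n}$, where
$$\chi(a)=a^2\big(\exp(-a)+0.01\big).$$
Also $S/A\to0$. Taking $\tau$ small and then $A$ large therefore makes each of $\kappa/A$, $b_2/A$ and $b_n/A$ uniformly close to a positive multiple of $\chi$. We have
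$$\chi(5)<0.42,\qquad\chi(2)>0.58,\qquad\chi(8)>0.66 .$$
Fix $\tau$ and $A$ so that $\kappa$, $b_2$ and $b_n$ are positive on $[2,8]$ and smaller at $5$ than at both endpoints.

*Step 2: concentration.* Let $\ell\to0$. For $p=2$, let the integer $k\to\infty$ with $k^n\ell^{n-2}=1$. For $p=n$, let $k=1$. In both cases, $k^n\ell^{n-p}=1$ and $k\ell\to0$.

Let $\zeta\ge0$ be a smooth cutoff that is supported in $\{|y|<1/2\}$ and equals one near the origin. On the centered cube of side $1/k$, define
$$s_\ell(x)=\ell^{-1}S(x/\ell),\qquad U_\ell(x)=\zeta(kx)U_a(x/\ell),\qquad\omega(x)=\exp\big(a\psi(|x|/\ell)\big),$$
and extend these functions periodically. Rescaling, together with $U_a=O(|y|^{2-n})$ and $\nabla U_a=O(|y|^{1-n})$, shows the following.

- The functions $s_\ell$, $U_\ell$ and $\nabla U_\ell$ are bounded in $L^p$ and tend to zero in $L^1$.
- The function $d_\ell=as_\ell+\frac12g^\top\nabla U_\ell$ satisfies $\|d_\ell\|_p\to b_p(a)$.
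- The weight satisfies $\exp(-8)\le\omega\le1$ and tends to one in measure.

Consider $\mu=\phi+as_\ell$ with $\phi\in\mathcal F_0$, $\|\phi\|_\infty\le1$ and $a\in[0,8]$. All limits below are uniform on this compact parameter set. Put $\kappa_p=\kappa(a)$ if $p=2$ and $\kappa_p=0$ if $p=n$, and define
$$v=V^\mu-V^\phi-U_\ell-\kappa_p .$$
Away from the origin, let $\Xi=\Delta(\zeta\Gamma)$. It extends to a smooth function with integral one. For small $\ell$, equation (1) and the equation for $U_a$ give
$$\mathcal L_\mu v=F:=2a\,s_\ell^\top D(\phi)+(g\phi)^\top\nabla U_\ell-U_\ell+\big[\ell^{p-2}\kappa(a)\,\Xi(kx)-\kappa_p\big].$$
The bracket is bounded. It tends to zero weakly if $p=2$ and uniformly if $p=n$. In both cases $\omega F\rightharpoonup0$ in $L^2$, so $\omega F\to0$ in $H^{-1}$. Since $\nabla\omega=a\omega\,gs_\ell$, the equation has the divergence form
$$\omega v-\operatorname{div}(\omega\nabla v)-\omega\,(g\phi)^\top\nabla v=\omega F. \tag{22}$$
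Its bilinear form is uniformly coercive on $H^1$, because $|g\phi|\le1$. Hence $v\to0$ in $H^1$.

For $p=n$ we need more. In this case, $F\to0$ in $L^r$ for every $r<n$. For uniformly elliptic equations in divergence form with bounded coefficients and $r>n/2$, one has $\|v\|_\infty\le C(\|v\|_2+\|F\|_r)$ [21, Theorem 8.17]. Thus $\|v\|_\infty\to0$. By (F1) and (F2),
$$\|\nabla v\|_n^2\le C\|v\|_\infty\big(\|F\|_{n/2}+\|\mu\|_n\|\nabla v\|_n\big),$$
so $\nabla v\to0$ in $L^n$.

Now $D(\mu)=D(\phi)+d_\ell+\frac12g^\top\nabla v$. Since $D(\phi)$ is uniformly bounded,
$$\big||D(\phi)+d_\ell|^p-|D(\phi)|^p-|d_\ell|^p\big|=O\big(|d_\ell|+|d_\ell|^{p-1}\big),$$
and the right side tends to zero in $L^1$. We conclude that
$$e_p(\mu)^{p/2}\to e_p(\phi)^{p/2}+b_p(a)^p,\qquad\text{and, for }p=2,\qquad J(\mu)\to J(\phi)+\kappa(a). \tag{23}$$

*Step 3: local minima.* Let $\mathcal C=\{\phi\in\mathcal F_0:\|\phi\|_\infty\le1\}\times[2,8]$. For small $\ell$ we have $s_\ell\notin\mathcal F_0$, so $\mathcal C$ can be identified with a set of policies. The terms $e_p(\phi)$ and $J(\phi)$ are positive for $\phi\ne0$. By Step 1, each limit in (23) has a minimum over $\mathcal C$ that is attained at $\phi=0$ and is strictly smaller than its minimum over $\partial\mathcal C$.

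By uniform convergence, each objective has an interior minimizer for small $\ell$, with a value bounded independently of $\mathcal F_0$. On $\mathcal C$, we have $\|V^\mu\|_\infty\ge J(\mu)\ge\kappa(a)-o(1)$ in the scaling $p=2$, and $\|V^\mu\|_\infty\ge U_a(0)-o(1)$ in the scaling $p=n$. This proves (i).

*Step 4: entering the trap.* Use the scaling $p=2$. The function $V=V^{as_\ell}$ satisfies
$$\int\omega\,(Vz+\nabla V^\top\nabla z)=a^2\int\omega\,|s_\ell|^2z\qquad\text{for all }z\in H^1. \tag{24}$$
By Step 2, $V$ is bounded in $H^1$. Taking $a=1$ and testing with $|z|$ gives $\int|s_\ell|^2|z|\le C\|z\|_{H^1}$. The first two derivatives of $\omega$ in $a$ are uniformly bounded. Differentiating (24) twice therefore bounds $\partial_aV$ and $\partial_a^2V$ in $H^1$. Hence
$$|\partial_a^2J(as_\ell)|\le C_3\quad\text{on }[0,8],$$
where $C_3$ is independent of $\mathcal F_0$ and of small $\ell$.

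Let $\mu_0$ be a constant vector in the last input direction with $|\mu_0|^2>32\,C_3$. Fix a small $\ell$, and let $a_\ell\in(2,8)$ minimize $J(as_\ell)$ on $[2,8]$. Define the feature $s=s_\ell-\mu_0/a_\ell$. The last component of $s_\ell$ is zero and $g\mu_0=0$, so
$$J(\mu_0+as)=|\mu_0|^2(1-a/a_\ell)^2+J(as_\ell).$$
This function is strictly convex on $[0,8]$, with its minimum at $a_\ell$. The gradient flow in $a$ alone thus leads from $\mu_0$ to the policy $a_\ell s_\ell$. By Step 3, this policy lies in the open set
$$\mathcal O=\Big\{\mu\in\operatorname{int}\mathcal C:\ J(\mu)<\min_{\partial\mathcal C}J\Big\}.$$

Parametrize $\mathcal F_0+\mathbb Rs$ by the features $s,\varepsilon\phi_1,\dots,\varepsilon\phi_d$, where the $\phi_j$ form a basis of $\mathcal F_0$. In policy space, the flow reads
$$\dot\mu=-\big(J'(\mu)s\big)s-\varepsilon^2\sum_j\big(J'(\mu)\phi_j\big)\phi_j .$$
By continuous dependence on $\varepsilon$, it enters $\mathcal O$ if $\varepsilon>0$ is small. Since $J$ is nonincreasing along the flow, the trajectory never leaves $\mathcal O$, where $J\ge c$. By monotonicity, $J\ge c$ also at earlier times. This proves (ii). ∎

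**Remark 5.** Fix $p>n$. The policy $\mu_0$ does not depend on $\mathcal F_0$, so we may take $\mathcal F_0$ fine enough for the level $e_p(\mu_0)$. Theorem 3(ii) then applies with $\delta=0$. For the same system, parametrization and initial policy, the flow of $e_p$ converges to $\mu^*$, while the policy gradient flow remains suboptimal. The added feature is chosen adversarially, and the example makes no claim about standard bases.

## V. Conclusion

For input-affine systems with nondegenerate noise and quadratic input cost, the policy-parametrized Bellman error with $p>\max\{n,2\}$ remains a benign objective under function approximation. Its sublevel sets bound the policy in $L^p$, and this bound confines the improved policies to a compact set. Two policy iteration steps then supply a descent direction that every sufficiently fine linear class can approximate. This gives nearly best approximation at all stationary points below a prescribed level, and global convergence for dense linear parametrizations. In dimension $n\ge3$, the cost and the mean-square error lack the first property.

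The results assume exact gradients and a compact state space. The constants are not explicit, and they may deteriorate as the dimension or the initial error grows, or as the noise vanishes. Degenerate noise and sampled gradients are not treated here.

## References

[1] A. Gießler, A. J. Malan, S. Hohmann, "Bridging continuous-time LQR and reinforcement learning via gradient flow of the Bellman error," *Proc. IEEE CDC*, 2025, arXiv:2506.09685.

[2] M. Fazel, R. Ge, S. M. Kakade, M. Mesbahi, "Global convergence of policy gradient methods for the linear quadratic regulator," *Proc. ICML*, 2018.

[3] J. Bu, A. Mesbahi, M. Mesbahi, "Policy gradient-based algorithms for continuous-time linear quadratic control," arXiv:2006.09178, 2020.

[4] M. Geist, B. Piot, O. Pietquin, "Is the Bellman residual a bad proxy?" *Proc. NeurIPS*, 2017.

[5] D. Lee, H. Yang, "Bellman residual minimization for control: Geometry, stationarity, and convergence," arXiv:2601.18840, 2026.

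[6] C. Wang, S. Li, D. He, L. Wang, "Is $L^2$ physics-informed loss always suitable for training physics-informed neural network?" *Proc. NeurIPS*, 2022.

[7] J. Bhandari, D. Russo, "Global optimality guarantees for policy gradient methods," *Operations Research*, 2024.

[8] C. Reisinger, W. Stockinger, Y. Zhang, "Linear convergence of a policy gradient method for some finite horizon continuous time control problems," *SIAM J. Control Optim.*, 2023.

[9] M. Zhou, J. Lu, "A policy gradient framework for stochastic optimal control problems with global convergence guarantee," arXiv:2302.05816, 2023.

[10] S. N. Cohen, J. Hebner, D. Jiang, J. Sirignano, "Neural actor-critic methods for Hamilton-Jacobi-Bellman PDEs: Asymptotic analysis and numerical studies," arXiv preprint, 2025.

[11] D. A. Gomes, X. Guo, Y. Kim, H. V. Tran, Y. P. Zhang, "Newton's method and policy iterations for viscous Hamilton-Jacobi equations," arXiv:2611.15678, 2026.

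[12] V. Kučera, C. E. de Souza, "A necessary and sufficient condition for output feedback stabilizability," *Automatica*, 1995.

[13] H. Amann, M. G. Crandall, "On some existence theorems for semi-linear elliptic equations," *Indiana Univ. Math. J.*, 1978.

[14] M. Cirant, A. Goffi, "On the problem of maximal $L^q$-regularity for viscous Hamilton-Jacobi equations," *Arch. Ration. Mech. Anal.*, 2021.

[15] A. H. Schatz, "An observation concerning Ritz-Galerkin methods with indefinite bilinear forms," *Math. Comp.*, 1974.

[16] M. Hardt, T. Ma, B. Recht, "Gradient descent learns linear dynamical systems," *J. Mach. Learn. Res.*, 2018.

[17] L. Chizat, E. Oyallon, F. Bach, "On lazy training in differentiable programming," *Proc. NeurIPS*, 2019.

[18] D. Cioranescu, F. Murat, "A strange term coming from nowhere," in *Topics in the Mathematical Modelling of Composite Materials*, Birkhäuser, 1997.

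[19] P. Grisvard, *Elliptic Problems in Nonsmooth Domains*, Pitman, 1985, Ch. 2.

[20] L. Nirenberg, "On elliptic partial differential equations," *Ann. Scuola Norm. Sup. Pisa*, 1959.

[21] D. Gilbarg, N. S. Trudinger, *Elliptic Partial Differential Equations of Second Order*, Springer, 2001.

[22] D. Kleinman, "On an iterative technique for Riccati equation computations," *IEEE Trans. Autom. Control*, 1968.

[23] K. Hornik, "Approximation capabilities of multilayer feedforward networks," *Neural Networks*, 1991.
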